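# The Price of Few Switches in Fixed-horizon Active Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent performs $N$ experiments. It must certify a given hypothesis with probability at least $1-\epsilon_N$ when that hypothesis is true, while minimizing the probability of a false certification. The cost of allowing at most $S$ changes of experiment is studied, for finite models with common supports and $N^{-a}\le\epsilon_N\le1/2$. Let $K$ be the number of experiments in the optimal mixture. For almost every model with $K\ge2$ and at least three outcomes per experiment, and for every fixed $S\ge2(K-1)$, the constraint multiplies the optimal misclassification probability by

$$\exp\Theta\Big(\sqrt{\log N}\,(N/\log N)^{2^{-r}}\Big),\qquad r=\lfloor S/(K-1)\rfloor .$$

The lower bound allows the switching times to depend on all past data. In these models, $(K-1+o(1))\log_2\log N$ switches are necessary and sufficient to come within a polynomial factor of the unconstrained optimum. Binary experiments can behave differently. Under an explicit sign condition, the coefficient $K-2$ suffices, and for $K=2$ two switches suffice. Both anomaly detection examples of Kartik, Nayyar and Mitra are of the latter kind. For almost every model, either two switches suffice for a polynomial factor or order $\log\log N$ are needed.

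## I. Introduction

An agent that tests a hypothesis with several experiments can let the data decide which experiment to run next. In practice, changing the experiment is often the expensive step, because a sensor must be moved or an instrument recalibrated. It is then natural to ask how many changes are needed to obtain the benefit of adaptation.

In this paper, we study this question in the fixed-horizon formulation of Kartik, Nayyar and Mitra [1]. They show that the optimal misclassification exponent is the value of a zero-sum game, and that an open-loop strategy attains it. If the optimal mixture has $K$ experiments, running them one after another attains this exponent with $K-1$ switches. The exponent therefore cannot explain the main numerical finding of [1], that deterministic adaptive strategies do much better than open-loop ones. Those strategies are free to switch at every step.

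We measure a budget of $S$ switches by its *penalty*, the logarithm of the ratio between the constrained and unconstrained optimal misclassification probabilities. Our contributions, for finite models with common supports and $N^{-a}\le\epsilon_N\le1/2$, are the following.

1. We prove a lower bound on the penalty that holds for all data-dependent switching times. For almost every model with $K\ge2$ and at least three outcomes per experiment, it is tight up to a constant for each fixed $S\ge2(K-1)$. A strategy that looks at the data only between batches attains it.
2. We show that the deadline can sometimes be used to save switches. If an experiment in the optimal mixture has one-dimensional noise with a suitable sign, it can be left out of the repeated corrections. In both examples of [1], two switches then come within a polynomial factor of the optimum.
3. We show that almost every model needs either at most two switches or $\Theta(\log\log N)$ switches to come within a polynomial factor. We give a criterion that decides which.

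Section II gives the model and the main results. Sections III and IV contain the analysis, Section V treats examples, and Section VI concludes. Supporting proofs are in the appendices.

### A. Related Work

*1) Fixed-horizon hypothesis testing:* Error exponents with controlled observations are studied in [1], [2]. The closest finer result is [3]. It shows that an adaptive strategy is optimal up to a logarithmic term in homogeneous anomaly models, with no limit on switching.

*2) Sequential hypothesis testing:* Chernoff [4] introduced the max-min game. Keener [5] and Lalley and Lorden [6] studied the cost of correcting uneven evidence. Peng and Cheng [7] obtain powers such as $1/4$ and $1/8$ in the excess sample size, caused by the noise that corrections create. Their powers come from degeneracies of the model. Ours occur in generic models and come from the budget.

*3) Switching costs:* The works [8], [9] show that first-order optimality of sequential tests can survive switching costs. The penalties studied here are invisible at first order.

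*4) Multistage procedures:* Holding back a reserve of about the square root of the current stage is a known design. Our scale $H_r$ below appears in Bartroff's multistage tests of two simple hypotheses [10]. Simchi-Levi and Xu [11] found steps of width $K-1$ in the minimax regret of bandits with a switching budget. Hindsight benchmarks with infrequent replanning are used in revenue management [12]. Theorem 1 adapts these ideas. The main new arguments are the converse in Theorem 2, which must work on a rare event in a single known model, and the construction in Theorem 3.

### B. Notation

We write $\ell=\log N$, $\Delta\mathcal U$ for the simplex on $\mathcal U$, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the sum of absolute values. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the model and on the constant $a$ in Assumption 2. All statements are for sufficiently large $N$.

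## II. Minimum Misclassification Error with a Switching Budget

### A. System Model

The hypothesis $X\in\{0,\dots,M-1\}$ has a prior with full support. The hypothesis of interest is $0$, and $\mathcal J=\{1,\dots,M-1\}$. At time $n\le N$, the agent chooses $U_n$ from a finite set $\mathcal U$ using its past data. It then observes $Y_n\sim p_X^{U_n}$, conditionally independently of the past. After $N$ steps it declares $\hat X=0$ or abstains. Both decisions may be randomized. As in [1], let

$$\psi_N=\mathbb P[\hat X=0\mid X=0],\qquad \phi_N=\mathbb P[\hat X=0\mid X\ne0].$$

A *switch* is a time $n<N$ with $U_{n+1}\ne U_n$.

### B. Problem Formulation and Preliminaries

We consider the problem

$$\phi_N^*(S)=\inf\{\phi_N:\ \psi_N\ge1-\epsilon_N,\ \text{at most }S\text{ switches almost surely}\}.\tag{P}$$

The case $S=\infty$ is Problem (P1) of [1], with value $\phi_N^*$. The penalty is

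$$\Lambda_N(S)=\log\big(\phi_N^*(S)/\phi_N^*\big).$$

A sequence of budgets $S_N$ is *adequate* if $\Lambda_N(S_N)=O(\log N)$.

**Assumption 1 (Common support).** For each $u$, all the laws $p_i^u$ have the same finite support $\mathcal Y(u)$.

**Assumption 2.** For some constant $a>0$, we have $N^{-a}\le\epsilon_N\le1/2$.

This covers constant $\epsilon_N\le 1/2$ and the choice made in the numerical experiments of [1]. It does not cover every subexponential sequence allowed there.

Let $\lambda(u,y)\in\mathbb R^{\mathcal J}$ have entries $\log(p_0^u(y)/p_j^u(y))$. Its mean under $p_0^u$ is the vector $d_u$ of Kullback–Leibler divergences. Let $D$ be the matrix with columns $d_u$, and let

$$D^*=\max_{\alpha\in\Delta\mathcal U}\min_j(D\alpha)_j=\min_{\beta\in\Delta\mathcal J}\max_u\beta\cdot d_u .$$

**Assumption 3 (Regularity).** We have $D^*>0$. There are optimizers $\alpha,\beta$ whose supports $\mathcal U^*,\mathcal J^*$ have the same size $K$, such that:

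- the submatrix of $D$ on $\mathcal J^*\times\mathcal U^*$ is invertible;
- $(D\alpha)_j>D^*$ for $j\notin\mathcal J^*$, and $\beta\cdot d_u<D^*$ for $u\notin\mathcal U^*$;
- $\beta\cdot\lambda(u,y)$ is nonconstant in $y$ for each $u\in\mathcal U^*$.

We call the experiments in $\mathcal U^*$ *active*. An experiment is a *best response* to a belief $\beta'$ if it maximizes $\beta'\cdot d_u$ over $u\in\mathcal U$.

Let $K\ge2$ and $v\in\mathcal U^*$. Consider the beliefs in $\Delta\mathcal J^*$ to which every experiment in $\mathcal U^*\setminus\{v\}$ is a best response. They form a nondegenerate segment with one endpoint at $\beta$ (Appendix A). We denote the other endpoint by $\beta^v$.

**Definition 1 (Interference).** A *fluctuation* of a set $\mathcal V\subset\mathcal U^*$ is a vector

$$z=\sum_{u\in\mathcal V}\sum_{y\in\mathcal Y(u)} h(u,y)\lambda(u,y),\qquad\text{where }\sum_yh(u,y)=0\text{ for each }u.\tag{1}$$

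The set $\mathcal V$ *disturbs* $v\in\mathcal U^*\setminus\mathcal V$ if one of its fluctuations satisfies $\beta\cdot z>0>\beta^v\cdot z$. For $1\le\nu<K$, the model is *$\nu$-interfering* if every set of $\nu$ active experiments disturbs every other active experiment.

Informally, such a fluctuation is good luck for an agent that can still cut back on $v$, and bad luck for one that has already finished with $v$.

**Definition 2 (Alignment).** An active experiment $u$ is *aligned* if there is a vector $b\in\mathbb R^{\mathcal J^*}$ such that:

- every fluctuation of $\{u\}$, restricted to $\mathcal J^*$, is a multiple of $b$;
- $\beta'\cdot b>0$ for every $\beta'\in\Delta\mathcal J^*$ to which $u$ is a best response.

For example, an active binary experiment is aligned if every alternative makes the same outcome more likely than it is under hypothesis $0$.

### C. Main Results

Assumptions 1–3 are in force in the three theorems. Define

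$$H_r(N)=\sqrt{\log N}\,(N/\log N)^{2^{-r}}.$$

In part (a) of Theorems 1 and 2, the integer $r$ may depend on $N$.

*1) Achievable penalties:*

**Theorem 1.** Let $r\ge1$ and $S\ge r(K-1)$.

(a) We have $\Lambda_N(S)\le C\ell N^{2^{-r}}$.

(b) For fixed $r\ge2$, we have $\Lambda_N(S)=O(H_r(N))$.

*Proof sketch:* A deterministic strategy uses at most $r$ batches. Each batch removes the imbalance in evidence left by the previous one. The proof is in Section III-C.

*2) Lower bounds on the penalty:*

**Theorem 2.** Let the model be $\nu$-interfering, and let $r\ge1$ and $S\le r(K-\nu)+K-2$.

(a) If $N^{2^{-r}}\ge\ell^8$, then $\Lambda_N(S)\ge N^{2^{-r}}/(4\ell^4)$.

(b) For fixed $r\ge2$, we have $\Lambda_N(S)=\Omega(H_r(N))$.

*Proof sketch:* A nearly optimal strategy must often succeed on data for which success is barely possible. With few switches, it does so only after nearly finishing with some experiment too early. Altering the unread data turns these narrow successes into a much larger mass of avoidable failures. The proof is in Section III-D.

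*3) Models with an aligned experiment:*

**Theorem 3.** If $K\ge2$ and some experiment is aligned, then the budget $(K-2)\lceil\log_2\ell\rceil+K$ is adequate. In particular, two switches are adequate when $K=2$.

*Proof:* See Section IV.

*4) Generic models:* Fix the hypotheses, the experiments and the alphabets, with every $|\mathcal Y(u)|\ge2$. "Almost every" refers to Lebesgue measure on the laws $p_i^u$.

**Proposition 1.** Almost every model satisfies Assumption 3 and has the following properties.

- If $K\ge2$ and all alphabets have at least three letters, it is $1$-interfering.
- If $K\ge3$, it is $2$-interfering.
- If $K=2$, it is $1$-interfering or has an aligned experiment.

*Proof:* See Appendix E.

**Corollary 1.** Under Assumption 2, the following hold for almost every model.

1. Suppose $K\ge2$ and all alphabets have at least three letters. Then $\Lambda_N(S)=\Theta(H_r(N))$ for every fixed $S$ with $r=\lfloor S/(K-1)\rfloor\ge2$. The smallest adequate budgets are $(K-1+o(1))\log_2\log N$.
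2. If $K\ge3$ and some experiment is aligned, the smallest adequate budgets are $(K-2+o(1))\log_2\log N$.
3. Two switches are adequate if $K=1$, or if $K=2$ and some experiment is aligned. In all other cases, the smallest adequate budgets are $\Theta(\log\log N)$.

*Proof:* For $\nu=1$ and $r=\lfloor S/(K-1)\rfloor$, Theorems 1(b) and 2(b) both apply. By Theorem 1(a), the budget $(K-1)\lceil\log_2\ell\rceil$ is always adequate.

The largest $r$ with $N^{2^{-r}}\ge\ell^8$ is $(1-o(1))\log_2\ell$. In a $\nu$-interfering model, Theorem 2(a) gives a penalty of at least $\ell^4/4$ whenever $S\le r(K-\nu)$. Proposition 1 and Theorem 3 now give all three claims. ∎

## III. Analysis of Problem (P)

From here on, probabilities are computed under $X=0$ unless stated otherwise.

### A. Bounds for a Fixed Experiment Selection Strategy

Let $Z_n=\sum_{k\le n}\lambda(U_k,Y_k)$ and $G_N=\min_jZ_N(j)$. We restate the threshold bound and strong converse used in [1] in terms of $G_N$.

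**Lemma 1.** Fix a selection strategy and $\chi\in\mathbb R$. Declaring $0$ exactly when $G_N\ge\chi$ gives $\phi_N\le e^{-\chi}$. Every inference rule with $\psi_N\ge1-\epsilon_N$ satisfies

$$\phi_N\ge c\,e^{-\chi}\big(\mathbb P[G_N\le\chi]-\epsilon_N\big).$$

*Proof:* Let $\tilde\rho$ be the prior conditioned on $X\ne0$. A change of measure gives

$$\phi_N=\mathbb E\Big[\sum_j\tilde\rho(j)e^{-Z_N(j)};\ \hat X=0\Big].$$

The sum lies between $\min_j\tilde\rho(j)\,e^{-G_N}$ and $e^{-G_N}$. Both claims follow. ∎

### B. A Strategy-Independent Benchmark

Draw in advance a *table* whose row $u$ holds $2N$ independent samples from $p_0^u$. The $i$th use of $u$ reads the $i$th entry of that row. A randomized strategy is a deterministic strategy selected by an independent seed with finitely many values.

For a vector $\mathbf n=(n_u)$ of counts, let $\Sigma(\mathbf n)$ be the sum of $\lambda$ over the first $n_u$ entries of each row $u$. We call $\mathbf n$ an *allocation* if $\sum_un_u=N$, and an *active allocation* if it is also supported on $\mathcal U^*$. Define

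$$G(\mathbf n)=\min_j\Sigma_j(\mathbf n),\qquad \Gamma=\max_{\text{allocations }\mathbf n}G(\mathbf n).$$

Every strategy has $G_N\le\Gamma$. Let $\theta$ be the quantile defined by

$$\mathbb P[\Gamma<\theta]<\epsilon_N\le\mathbb P[\Gamma\le\theta].$$

A table is *typical* if, in every interval of every row, each letter count is within $A\sqrt{m\ell}$ of its mean. Here $m$ is the length of the interval and $A=\sqrt{a+4}$. By Hoeffding's inequality and a union bound, the set $\mathcal T$ of typical tables satisfies $\mathbb P[\mathcal T^c]\le N^{-a-4}$. On $\mathcal T$, for all count vectors,

$$\|\Sigma(\mathbf n')-\Sigma(\mathbf n)-D(\mathbf n'-\mathbf n)\|\le C\sqrt{\ell\,\|\mathbf n'-\mathbf n\|}.\tag{2}$$

Write $\operatorname{sp}(z)=\max_{j\in\mathcal J^*}z_j-\min_{j\in\mathcal J^*}z_j$ for the *spread* of $z$. Let $q(z)\in\mathbb R^{\mathcal U}$ be the unique vector supported on $\mathcal U^*$ such that

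$$(z+Dq(z))_j=\beta\cdot z\qquad\text{for all }j\in\mathcal J^*.$$

Then $\|q(z)\|\le C\operatorname{sp}(z)$. Taking the inner product with $\beta$ shows that $\sum_uq_u(z)=0$.

**Lemma 2 (Balance).** Every typical table has an active allocation $\mathbf n^*=N\alpha+O(\sqrt{N\ell})$ with the following properties.

(a) We have $|\Sigma_j(\mathbf n^*)-\Gamma|\le C\ell$ for $j\in\mathcal J^*$. Every allocation satisfies $\|\mathbf n-\mathbf n^*\|\le C(\Gamma-G(\mathbf n)+\ell)$.

(b) If $\mathbf n$ is an active allocation and $s=\operatorname{sp}(\Sigma(\mathbf n))\le N^{2/3}$, then

$$\Gamma-G(\mathbf n)\le s+C\ell,\qquad|\Gamma-\beta\cdot\Sigma(\mathbf n)|\le C(\sqrt{s\ell}+\ell).$$

(c) Suppose a second typical table, marked by primes, has $\Sigma'(\mathbf n^*)=\Sigma(\mathbf n^*)+z$ with $\|z\|\le N^{3/5}$. Then

$$|\Gamma'-\Gamma-\beta\cdot z|\le C\big(\sqrt{\|z\|\ell}+\ell\big),\qquad\|\mathbf n^{*\prime}-\mathbf n^*\|\le C(\|z\|+\ell).$$

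The lemma also holds for any other fixed $A$, with $C$ depending on $A$.

*Proof:* See Appendix B.

**Lemma 3 (Local density).** Let $R=\sqrt{N/\ell}$. There is a number $\kappa=\kappa_N\ge N^{-a-2}$ such that every interval $I\subset[\theta-R,\theta+R]$ of length $|I|\ge\ell$ satisfies

$$c\kappa|I|\le\mathbb P[\Gamma\in I]\le C\kappa|I|.$$

*Proof:* See Appendix C.

Lemmas 1 and 3, with $\chi=\theta+\ell$, give

$$\log\phi_N^*\ge-\theta-C\ell.\tag{3}$$

We will also need to alter unread data. Fix a strategy, a stopping time $t\le N$ that may depend on the seed, and a length $L\le N$. The *blocks* are the first $L$ entries of each row that are unread at time $t$. They are fresh samples, independent of the seed and of the table with the blocks deleted. Altering them changes neither $t$ nor the history up to $t$.

Let $W$ be the largest deviation of a letter count from its mean, over all prefixes of all blocks.

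**Lemma 4.** Fix $C_0\ge1$, and let $\ell^2\le L\le N^{2/3}$. For all $x\ge1$, with $C$ depending on $C_0$,

$$\mathbb P\big[W\ge x\sqrt L,\ |\Gamma-\theta|\le C_0W\big]\le Ce^{-cx^2}\kappa\sqrt L+N^{-a-4}.$$

*Proof:* See Appendix D.

### C. Achievability: Proof of Theorem 1

*1) Experiment selection strategy:* For a large constant $C_2$, define

$$N_0=N,\qquad N_{k+1}=\lceil C_2\sqrt{N_k\ell}\,\rceil.\tag{4}$$

By induction, $N_k\le4C_2^2\ell(N/\ell)^{2^{-k}}$. Let $k_0$ be the first index with $N_{k_0}\le16C_2^2\ell$. Then $k_0\le\lceil\log_2\ell\rceil$, and $N_{k+1}\le N_k/2$ for $k<k_0$.

The strategy has batches $k=0,\dots,\min\{r-1,k_0\}$. Batch $k$ starts when $N_k$ steps remain, and the last batch runs to the horizon. Thus batch $k$ has length $L_k\ge N_k/2$.

Let $Z$ be the log-likelihood vector at the start of batch $k$. The counts used in the batch are $L_k\alpha+q(Z)$, rounded to integers on $\mathcal U^*$ with the same sum. If this vector has a negative entry, we round $L_k\alpha$ instead.

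Equal experiments are grouped together. Each batch begins with the experiment last used, if the batch contains it. There are therefore at most $r(K-1)$ switches.

On $\mathcal T$, inequality (2) bounds the spread after batch $k$ by $C\sqrt{N_k\ell}$, where $C$ does not depend on $C_2$. For large $C_2$, the next correction $q(Z)$ is smaller in norm than every active entry of $L_{k+1}\alpha$. By induction, no negative entry occurs.

Let $L$ be the length of the last batch, and define $W$ from blocks of length $L$ at its start. On $\mathcal T$, the final spread is at most $C(W+1)$, and $W\le A\sqrt{L\ell}$. Lemma 2(b) gives

$$G_N\ge\Gamma-C_3(W+\ell)\quad\text{on }\mathcal T,\qquad\text{where } L\le C\ell(N/\ell)^{2^{-(r-1)}}.\tag{5}$$

*2) Inference strategy:* We declare $0$ when $G_N\ge\theta-\delta$. For part (a), take $\delta=C_3(A\sqrt{L\ell}+\ell)+\ell$. By (5) and Lemma 3,

$$\mathbb P[G_N<\theta-\delta]\le\mathbb P[\Gamma<\theta-\ell]+N^{-a-4}\le\epsilon_N-\kappa.\tag{6}$$

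For part (b), we have $\ell^2\le L\le N^{2/3}$. Take $\delta=4C_3x\sqrt L$ for a constant $x\ge1$. Suppose a typical table has $G_N<\theta-\delta$ and $\Gamma\ge\theta-\delta/2$. Then (5) gives $W\ge x\sqrt L$ and $|\Gamma-\theta|\le2C_3W$. By Lemmas 3 and 4,

$$\mathbb P[G_N<\theta-\delta]\le\epsilon_N-cx\kappa\sqrt L+Ce^{-cx^2}\kappa\sqrt L+2N^{-a-4}\le\epsilon_N-\kappa$$

when $x$ is large.

In both cases the strategy is feasible. Lemma 1 and (3) give $\Lambda_N(S)\le\delta+C\ell$, which proves the theorem. ∎

Taking $r=k_0+1$ and using (3), we also obtain

$$\log\phi_N^*=-\theta+O(\ell).\tag{7}$$

### D. Lower Bound under a Switching Budget: Proof of Theorem 2

Let $m_0=\lfloor N\min_{u\in\mathcal U^*}\alpha(u)/2\rfloor$ and $m_r=0$. Define $m_1,\dots,m_{r-1}$ and $\delta$ by

$$\begin{aligned}
\text{part (a):}&\quad m_{k+1}=\lfloor\sqrt{m_k}/\ell^2\rfloor,&\delta&=\sqrt{m_{r-1}}/\ell^2;\\
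\text{part (b):}&\quad m_{k+1}=\lfloor\eta\sqrt{m_k\ell}\rfloor,&\delta&=\eta\sqrt{m_{r-1}}.
\end{aligned}$$

The small constant $\eta>0$ will depend on $r$. The constants $c,C$ below depend on neither $\eta$ nor $r$.

In part (a), induction gives $4\ell^4m_k\ge N^{2^{-k}}$ for $k<r$. Hence $\delta\ge N^{2^{-r}}/(2\ell^4)\ge\ell^4/2$. In part (b), $\delta=\Theta(H_r(N))$. In both parts, $\ell\le\delta\le R$.

We show that every strategy within the budget satisfies

$$\mathbb P[G_N\le\theta-\delta]>\epsilon_N+\kappa.\tag{8}$$

Lemma 1 and (7) then give $\Lambda_N(S)\ge\delta-C\ell$, which proves both parts. Suppose that (8) fails for some strategy.

*1) Narrow successes and avoidable failures:* Define

$$\mathcal N=\{G_N>\theta-\delta,\ \Gamma\le\theta+\delta\},\qquad\mathcal F=\{G_N\le\theta-\delta<\Gamma\}.$$

Since $G_N\le\Gamma$, Lemma 3 gives

$$\begin{aligned}
\mathbb P[\mathcal N\cap\mathcal T]&\ge\mathbb P[\Gamma\le\theta+\delta]-\epsilon_N-\kappa-N^{-a-4}\ge c\kappa\delta,\\
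\mathbb P[\mathcal F]&\le\epsilon_N+\kappa-\mathbb P[\Gamma\le\theta-\delta]\le C\kappa\delta.
\end{aligned}\tag{9}$$

Let $\mathbf n(t)$ be the counts used by time $t$. On $\mathcal N\cap\mathcal T$, Lemma 2(a) gives $\|\mathbf n(N)-\mathbf n^*\|\le C\delta$. In particular, every active experiment is used more than $m_0$ times.

*2) Some experiment is nearly finished too early:* Fix an outcome in $\mathcal N\cap\mathcal T$. Delete the inactive experiments from $U_1,\dots,U_N$, and split the remaining sequence into maximal runs. There are at most $S+1$ runs. The *remainder* of an experiment at a given time is the number of its later uses.

For each $k<r$, consider the last run at whose start at least $\nu$ active experiments have remainder at least $m_k$. A run changes only one active remainder. So exactly $\nu$ of them are at least $m_k$, and the other $K-\nu$ are below $m_k$.

We claim that, for some $k$, one of these other remainders is at most $m_{k+1}$. Otherwise, for each $k$, there are $K-\nu$ runs that end with their own experiment's remainder in $(m_{k+1},m_k)$. Another $K$ runs end with remainder zero. This makes at least $r(K-\nu)+K>S+1$ runs, a contradiction.

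There are at most $Cr^2$ choices for the index $k$, the number of the run, the set $\mathcal V$ of $\nu$ experiments, and the experiment $v$ with small remainder. Fix a choice whose event $E\subset\mathcal N\cap\mathcal T$ satisfies

$$\mathbb P[E]\ge c\kappa\delta/r^2.\tag{10}$$

Let $t$ be the time just before the chosen run begins, or $N$ if that run never begins. This is a stopping time, because the past and the seed determine the next experiment. Put $m=m_k$ and $L=\lfloor m/2\rfloor$, and form the blocks at $t$. Since $\delta\le\sqrt m$, on $E$ we have

$$n_u(t)+L\le n_u^*\quad(u\in\mathcal V),\qquad n_v(t)\ge n_v^*-m_{k+1}-C\delta.\tag{11}$$

*3) Altering the unread data:* Choose a fluctuation $z$ of $\mathcal V$ with $\beta\cdot z>0>\beta^v\cdot z$. These inequalities are strict, so we may take the coefficients $h$ in (1) to be integers. For a large constant $C_1$, let $T$ satisfy

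$$C_1(m_{k+1}+\delta)\le T\le\sqrt{m\ell}.\tag{12}$$

For an integer $\tau\in[T,2T]$, define $E_\tau$ as follows. Start from any outcome in $E$. For each $u\in\mathcal V$, replace the block in row $u$ by any word whose letter counts differ from the old ones by $\tau h(u,\cdot)$. Let $E_\tau$ be the set of all resulting outcomes.

Suppose that $W\le\bar W\le A\sqrt{m\ell}$ on $E$. The multinomial estimate (18) in Appendix A gives

$$\mathbb P[E_\tau]\ge e^{-CT(\bar W+T)/m}\,\mathbb P[E].\tag{13}$$

We claim that $E_\tau\cap\mathcal T\subset\mathcal F$. Mark the altered outcome by primes. By (11), $\Sigma'(\mathbf n^*)=\Sigma(\mathbf n^*)+\tau z$. Lemma 2(c) gives

$$|\Gamma'-\theta-\tau\,\beta\cdot z|\le C\big(\delta+\sqrt{T\ell}\big).\tag{14}$$

Thus $\Gamma'>\theta$ when $C_1$ is large.

Let $\mathbf n'$ be the strategy's final allocation on the altered outcome, and suppose that $G'(\mathbf n')>\theta-\delta$. Parts (a) and (c) of Lemma 2 then give $\|\mathbf n'-\mathbf n^*\|\le CT$.

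The history up to $t$ is unchanged, so $n_v'\ge n_v(t)$. Every active experiment other than $v$ is a best response to $\beta^v$, and $n_w^*=0$ for inactive $w$. Therefore (11) gives

$$\beta^v\cdot D(\mathbf n'-\mathbf n^*)=\sum_w(n_w'-n_w^*)\Big(\beta^v\cdot d_w-\max_u\beta^v\cdot d_u\Big)\le C(m_{k+1}+\delta).$$

Using (2) and Lemma 2(a), we obtain

$$G'(\mathbf n')\le\beta^v\cdot\Sigma'(\mathbf n')\le\theta+\tau\,\beta^v\cdot z+C\big(m_{k+1}+\delta+\sqrt{T\ell}\big).$$

By (12), this is below $\theta-\delta$ when $C_1$ is large. This contradiction proves the claim.

By (14), the sets $E_\tau\cap\mathcal T$ are disjoint for values of $\tau$ spaced a large multiple of $\delta+\sqrt{T\ell}$ apart. Sum (13) over such values. Discarding atypical tables costs at most $N\cdot N^{-a-4}\le\kappa$. Together with (9) and (10), this gives

$$\frac{T}{\delta+\sqrt{T\ell}}\;e^{-CT(\bar W+T)/m}\le Cr^2.\tag{15}$$

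*4) Choice of the shift:* In each of the following cases, $T$ satisfies (12) and contradicts (15).

*Part (a).* Take $\bar W=A\sqrt{m\ell}$ and $T=\sqrt{m/\ell}$. Then $T\ge\ell^{3/2}\max\{m_{k+1},\delta\}$ and $T\ge\ell^4$. The left side of (15) is at least $c\ell^{3/2}$, whereas $r\le\log_2\ell$.

*Part (b), with $k\le r-2$.* Take $\bar W=A\sqrt{m\ell}$ and $T=2C_1\eta\sqrt{m\ell}$. Then $\delta\le\sqrt T$ and $T\ge N^{2^{-r}}$. The left side of (15) is at least $c\sqrt{T/\ell}\,N^{-C\eta}$. This tends to infinity when $\eta$ is small.

*Part (b), with $k=r-1$.* Here $m_{k+1}=0$, $\delta=\eta\sqrt m$ and $\ell^2\le L\le N^{2/3}$. Remove from $E$ the outcomes with $W\ge\sqrt{L/\eta}$. They satisfy $|\Gamma-\theta|\le\delta\le W$. By Lemma 4, their probability is at most $Ce^{-c/\eta}\kappa\sqrt m+N^{-a-4}$. For small $\eta$, this is less than half the bound in (10).

Step 3 therefore applies to the reduced event, with $\bar W=\sqrt{m/\eta}$ and $T=\sqrt{\eta m}$. Since $\sqrt{T\ell}=o(\delta)$, inequality (15) gives $c\eta^{-1/2}\le Cr^2$. This fails for small $\eta$.

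This proves (8) and the theorem. ∎

**Remark 1 (Batches).** The proof counts only switches in the subsequence of active experiments. Any strategy with $r$ batches, even of data-dependent sizes, can be reordered within batches to have at most $r(K-1)$ such switches. In $1$-interfering models, the lower bounds therefore apply to all $r$-batch strategies. The case $r=1$ includes the open-loop randomized strategy of [1].

## IV. Analysis of Models with an Aligned Experiment

We now prove Theorem 3. The idea is to postpone the aligned experiment $u$. Its noise moves the evidence along a known line. The other experiments can steer that line through the corner of the acceptance region before $u$ is used. In this section, vectors are restricted to $\mathcal J^*$, and $b$ is scaled so that $\beta\cdot b=1$.

*1) A final correction:* Consider the game with rows $\mathcal J^*$ and with columns $b$ and $d_w-d_u$ for $w\ne u$. By alignment, every belief has a positive inner product with some column. By the minimax theorem, a basic optimal mixture of at most $K$ columns is positive in every coordinate. This mixture must use $b$, because $\beta\cdot(d_w-d_u)\le0$. Hence

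$$\bar b=b+\sum_{w\ne u}\pi_w(d_w-d_u)$$

is positive in every coordinate for some $\pi_w\ge0$, at most $K-1$ of which are nonzero. Put $\pi_u=1$ and $\mu=\sum_w\pi_w$.

*2) Coordinates:* Let $\chi=\theta-C_4\ell$ for a large constant $C_4$. By Lemma 3, some typical table has $|\Gamma-\theta|\le R$. Lemma 2 then gives $\chi=ND^*+O(\sqrt{N\ell})$.

The vectors $d_u-d_v$, for $v\in\mathcal U^*\setminus\{u\}$, form a basis of $\beta^\perp$. So we can write uniquely

$$Z_n+(N-n)d_u-\chi\mathbf 1=\sigma_nb+\sum_{v\in\mathcal U^*\setminus\{u\}}Q_n(v)(d_u-d_v).\tag{16}$$

Initially, $Q_0(v)=N\alpha(v)+O(\sqrt{N\ell})$. In the mean, a use of $v$ lowers $Q(v)$ by one and leaves the other coordinates fixed. A use of $u$ leaves $Q$ unchanged for every observation. While only active experiments have been used, $\sigma_n=O(\sqrt{N\ell})$ on $\mathcal T$.

*3) Experiment selection strategy:* There are three phases.

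1. Use the sequence (4). In batch $k=0,\dots,k_0-1$, run each $v\in\mathcal U^*\setminus\{u\}$ exactly $\lfloor Q(v)-N_{k+1}\rfloor^+$ times, where $Q$ is evaluated at the start of the batch.
2. Run $u$ until the first time $n\le N$ at which $N-n\le\mu\sigma_n$.
3. Divide the remaining time in proportion to $\pi$, with rounding, starting with $u$.

The strategy ends whenever the horizon is reached. With the ordering of Section III-C, it makes at most $k_0(K-2)+1+(K-1)$ switches.

*4) Performance:* Work on $\mathcal T$. By induction and (2), after batch $k$ we have

$$Q(v)=N_{k+1}+O\big(\sqrt{N_k\ell}\big)\in[N_{k+1}/2,\,2N_{k+1}]$$

when $C_2$ is large. Thus the first phase uses each $v$ a total of $N\alpha(v)+O(\sqrt{N\ell})$ times. It ends with $\|Q\|\le C\ell$ and $N-n>\mu\sigma_n$. The bound on $Q$ persists throughout the second phase.

Suppose that the stopping condition is met, and let $\sigma\ge0$ be the value of $\sigma_n$ at that time. The increments are bounded, so the remaining time is $\mu\sigma+O(1)$. By (16) and (2),

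$$Z_N-\chi\mathbf 1=\sigma\bar b+O\big(\ell+\sqrt{\sigma\ell}\big)\ge-C\ell\,\mathbf 1 .$$

The final allocation is $N\alpha+O(\sqrt{N\ell})$, so the coordinates outside $\mathcal J^*$ exceed $\chi$. Hence $G_N\ge\chi-C\ell$.

If the condition is never met, then $\sigma_N<0$ and the final allocation is active. By (16), its spread is at most $C(|\sigma_N|+\ell)$, and $\beta\cdot Z_N=\chi-|\sigma_N|$. Lemma 2(b) gives

$$\Gamma\le\chi-|\sigma_N|+C\big(\sqrt{|\sigma_N|\ell}+\ell\big)\le\chi+C'\ell<\theta-\ell.$$

The last inequality holds for large $C_4$, because $C'$ does not depend on $C_4$.

As in (6), the test with threshold $\chi-C\ell$ abstains with probability at most $\epsilon_N-\kappa$. Lemma 1 and (3) show that its penalty is $O(\ell)$. ∎

## V. An Example: Anomaly Detection

There are three hypotheses and the observations are binary. The table gives $\mathbb P[Y=1\mid X,U]$. The first four experiments are those of [1], and the last two are new.

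| $U$ | $X=0$ | $X=1$ | $X=2$ | $d_U$ (rounded) |
|---|---|---|---|---|
| $\mathscr A$ | 0.400 | 0.600 | 0.400 | (0.081, 0) |
| $\mathscr B$ | 0.400 | 0.400 | 0.600 | (0, 0.081) |
| $\mathscr C$ | 0.402 | 0.598 | 0.280 | (0.078, 0.034) |
| $\mathscr D$ | 0.402 | 0.280 | 0.598 | (0.034, 0.078) |
| $\mathscr E$ | 0.100 | 0.400 | 0.010 | (0.226, 0.144) |
| $\mathscr F$ | 0.100 | 0.010 | 0.400 | (0.144, 0.226) |

Each model below satisfies Assumption 3 with $K=2$ and $\beta=(1/2,1/2)$.

*1) The two-sensor model:* Let $\mathcal U=\{\mathscr A,\mathscr B\}$. The fluctuations of $\mathscr A$ are multiples of $b=(1,0)$. It is a best response only if $\beta'(1)\ge1/2$. It is therefore aligned, and two switches are adequate.

*2) The four-experiment model:* Let $\mathcal U=\{\mathscr A,\mathscr B,\mathscr C,\mathscr D\}$. This is the model used in [1] to illustrate the failure of Chernoff's deterministic strategy. The active experiments are $\mathscr C$ and $\mathscr D$.

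The fluctuations of $\mathscr C$ are multiples of $b\approx(0.794,-0.547)$. It is a best response only if $\beta'(1)\ge1/2$, and then $\beta'\cdot b>0$. Two switches are again adequate.

*3) A model that needs unboundedly many switches:* Let $\mathcal U=\{\mathscr E,\mathscr F\}$. Here $\beta^{\mathscr F}=(1,0)$, and

$$z=\lambda(\mathscr E,1)-\lambda(\mathscr E,0)=(-\log6,\ \log11).$$

Thus $\beta\cdot z>0>\beta^{\mathscr F}\cdot z$. By symmetry, the model is $1$-interfering. Theorems 1 and 2 give

$$\Lambda_N(2)=\Theta\big((N\log N)^{1/4}\big),\qquad\Lambda_N(3)=\Theta\big(N^{1/8}(\log N)^{3/8}\big).$$

The smallest adequate budgets are $(1+o(1))\log_2\log N$.

## VI. Conclusion

For regular $1$-interfering models, we determined the order of the penalty for every fixed budget $S\ge2(K-1)$. We also showed that an aligned experiment saves one switch per round of corrections, so that two switches are adequate in the examples of [1].

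These results are asymptotic and make no claim about the horizons simulated in [1]. They do not give the leading constant of the penalty, or the budget needed to come within a constant factor of $\phi_N^*$. For generic models with $K\ge3$ that are not $1$-interfering and have no aligned experiment, they only place the coefficient of $\log_2\log N$ between $K-2$ and $K-1$.

## Appendix A: Auxiliary Results

*1) The belief $\beta^v$:* Impose on $\beta'\in\mathbb R^{\mathcal J^*}$ the condition $\beta'\cdot\mathbf 1=1$, and require the payoffs $\beta'\cdot d_u$ to be equal for $u\in\mathcal U^*\setminus\{v\}$. By invertibility, these conditions define a line through $\beta$. On this line, $\beta'\cdot(d_u-d_v)$ vanishes only at $\beta$, so it is nonnegative on a half-line. All remaining constraints are strict at $\beta$, and the simplex is compact. They cut the half-line to a nondegenerate segment.

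*2) Departures from the optimal mixture:* If $\sum_ux_u=0$ and $x_w\ge0$ for all inactive $w$, then

$$\min_{j\in\mathcal J^*}(Dx)_j\le-c\|x\|.\tag{17}$$

To see this, suppose that $Dx\ge0$ on $\mathcal J^*$. Then

$$0\le\beta\cdot Dx=\sum_{w\notin\mathcal U^*}x_w(\beta\cdot d_w-D^*)\le0.$$

So $x$ is supported on $\mathcal U^*$ and $Dx=0$ on $\mathcal J^*$, which forces $x=0$. Compactness and homogeneity give (17).

*3) Shifting letter counts:* Let $P(\mathbf k)$ be the probability that $L$ samples from a fixed positive law $p$ have letter counts $\mathbf k$. Let $h$ be a fixed integer vector with sum zero. Suppose that $\max_y|k_y-Lp(y)|\le\bar W$ and $\bar W+|\tau|\le cL$, where $\tau$ is an integer. Then

$$\left|\log\frac{P(\mathbf k+\tau h)}{P(\mathbf k)}\right|\le\frac{C|\tau|(\bar W+|\tau|)}{L}.\tag{18}$$

Indeed, moving one unit from $y$ to $y'$ multiplies $P$ by $k_yp(y')/((k_{y'}+1)p(y))$. This factor is $1+O((\bar W+|\tau|)/L)$ at each of the $O(|\tau|)$ moves needed.

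*4) Standard inequalities [13]:* Hoeffding's maximal inequality states that centered partial sums $V_i$ of independent Bernoulli variables satisfy $\mathbb P[\max_{i\le L}|V_i|\ge x\sqrt L]\le2e^{-2x^2}$. The Efron–Stein inequality states that a function $F$ of independent variables satisfies $\operatorname{Var}F\le\frac12\sum_i\mathbb E(F-F^{(i)})^2$, where $F^{(i)}$ has the $i$th variable resampled.

## Appendix B: Proof of Lemma 2

Let $\mathbf n$ be an active allocation with spread $s\le N^{2/3}$. Since $N\alpha-\mathbf n=q(D\mathbf n)$, inequality (2) gives

$$\|\mathbf n-N\alpha\|\le C\big(s+\sqrt{N\ell}\big).$$

Hence $\Sigma(\mathbf n)=ND\alpha+o(N)$, and its minimum is attained in $\mathcal J^*$. For any allocation $\mathbf n'$, apply (17) and (2) to $x=\mathbf n'-\mathbf n$. Absorbing the square-root term gives

$$G(\mathbf n')\le G(\mathbf n)+s+C\ell-c\|\mathbf n'-\mathbf n\|.\tag{19}$$

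Let $\mathbf n^*$ minimize the spread among active allocations, and call the minimum $s^*$. Rounding $N\alpha$ shows that $s^*\le C\sqrt{N\ell}$, so $\mathbf n^*=N\alpha+O(\sqrt{N\ell})$.

Rounding $\mathbf n^*+q(\Sigma(\mathbf n^*))$ gives another active allocation. By (2), its spread is at most $C\sqrt{\ell(s^*+1)}$. Minimality now gives $s^*\le C\ell$. Applying (19) with $\mathbf n=\mathbf n^*$ proves (a).

The first inequality in (b) follows from (19). Together with (a), it gives $\|\mathbf n-\mathbf n^*\|\le C(s+\ell)$. Both allocations are active, so $\beta\cdot D(\mathbf n-\mathbf n^*)=0$. The second inequality follows from (2) and (a).

For (c), the allocation $\mathbf n^*$ has spread at most $C(\|z\|+\ell)$ in the second table. Apply (b) and (a) to it in that table. ∎

## Appendix C: Proof of Lemma 3

Set $\kappa=\mathbb P[|\Gamma-\theta|\le R]/R$, and let $B$ bound the absolute values of the entries of $\lambda$.

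*1) Lower bound on $\kappa$:* If $\mathbb P[\Gamma\le\theta]>3/4$, then $\mathbb P[\Gamma=\theta]\ge1/4$. Otherwise, the indicator of $\{\Gamma\le\theta\}$ has variance at least $\epsilon_N/4$. The variable $\Gamma$ depends on at most $|\mathcal U|N$ entries, and each can change it by at most $2B$. The Efron–Stein inequality gives

$$\mathbb P[|\Gamma-\theta|\le2B]\ge\epsilon_N/(2|\mathcal U|N).$$

In either case, $\kappa\ge N^{-a-2}$.

*2) Comparison of two intervals:* Let $I,I'$ be intervals as in the lemma. Choose $u\in\mathcal U^*$ and letters $y,y'$ such that $z=\lambda(u,y)-\lambda(u,y')$ has $\beta\cdot z>0$.

Consider the prefix of row $u$ of length $L=\lfloor N\alpha(u)/2\rfloor$. Let $\tilde\Gamma$ be the maximum of $G$ over allocations with $n_u\ge L$. It depends on the prefix only through its letter counts. By Lemma 2(a), $\tilde\Gamma=\Gamma$ on typical tables.

Condition on the entries outside the prefix, and on the prefix counts of all letters other than $y,y'$. Suppose that some typical table consistent with these data has $\Gamma\in I$. Starting from it, move $i$ units of count from $y'$ to $y$, and let $\gamma(i)$ be the resulting value of $\tilde\Gamma$. All consistent typical tables have $|i|\le C\sqrt{N\ell}$.

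For any $i$ in this range, arrange the prefix evenly. That is, give the $k$th copy of a letter with total count $n$ the label $k/n$, and sort by label. Interval counts are then within $O(1)$ of the prefix proportions, so the table is typical for a larger fixed $A$. Lemma 2(c) gives

$$|\gamma(i)-\gamma(0)-i\,\beta\cdot z|\le C\big(\sqrt{|i|\ell}+\ell\big).$$

In this range, $\gamma(i)\in I$ therefore forces $|i|\le C|I|$.

Also, $\gamma$ crosses all of $[\theta-R,\theta+R]$ as $i$ ranges over $[-CR,CR]$, in steps of size at most $2B$. So at least $c|I'|$ of these indices have $\gamma(i)\in I'$. By (18), all indices with $|i|\le CR$ have probabilities within a constant factor of one another. Averaging over the conditioning gives

$$\frac{\mathbb P[\{\Gamma\in I\}\cap\mathcal T]}{|I|}\le C\,\frac{\mathbb P[\Gamma\in I']+N^{-a-4}}{|I'|}.$$

Take first $I'$, and then $I$, to be $[\theta-R,\theta+R]$. Since $N^{-a-4}=o(\kappa)$, both bounds follow. ∎

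## Appendix D: Proof of Lemma 4

Replace the blocks by independent copies, obtaining $\Gamma'$ and $W'$. Then $\Gamma'$ has the law of $\Gamma$ and is independent of $W$. Moreover, $|\Gamma-\Gamma'|\le C(W+W')$.

The variable $W'$ is independent of the original outcome. It is at most $C\sqrt L$ with probability at least $1/2$. For integers $1\le i\le A\sqrt\ell$, it follows that

$$\begin{aligned}
&\mathbb P\big[i\sqrt L\le W<(i+1)\sqrt L,\ |\Gamma-\theta|\le C_0W\big]\\
&\qquad\le2\,\mathbb P[W\ge i\sqrt L]\;\mathbb P[|\Gamma'-\theta|\le Ci\sqrt L]\le Cie^{-2i^2}\kappa\sqrt L .
\end{aligned}$$

The last step uses Hoeffding's maximal inequality and Lemma 3, which applies because $\ell\le Ci\sqrt L\le R$. Larger values of $i$ do not occur on $\mathcal T$. Summing over $i\ge\lfloor x\rfloor$ proves the lemma. ∎

## Appendix E: Proof of Proposition 1

The models form a connected open set. On this set, a real-analytic function that is not identically zero vanishes only on a null set.

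For a nonconstant function $\varphi$, let $p_j^u\propto p_0^ue^{-s\varphi}$. As $s$ increases from $0$, the divergence $D(p_0^u\|p_j^u)$ increases continuously from $0$ to $\infty$. Hence every positive matrix $D$ is realized. Moreover, each $\lambda_j(u,\cdot)$ can be made a positive multiple of any prescribed nonconstant function, plus a constant.

It follows that every square minor of $[D\ \ \mathbf 1]$ and of $[D^\top\ \ \mathbf 1]$ is nonzero almost everywhere. Consider an optimal basis of the linear program $\min\{\mathbf 1\cdot x:x\ge0,\ Dx\ge\mathbf 1\}$. By Cramer's rule, it is then primal and dual nondegenerate. This gives $D^*>0$ and the first two conditions of Assumption 3.

The vectors $\beta$ and $\beta^v$ are given by one of finitely many rational formulas in $D$. Fix a formula that occurs at some such positive $D$. After denominators are cleared, each quantity below is analytic in the model. It therefore suffices to make it nonzero at one model with this same $D$.

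*1) Nonconstant scores:* Let $z=\lambda(u,y_1)-\lambda(u,y_0)$ for two distinct letters. We can make every entry of $z$ positive. Thus $\beta\cdot z\ne0$ almost everywhere, which completes Assumption 3. Likewise $\beta^v\cdot z\ne0$ when $K\ge2$.

*2) Interference:* A set disturbs $v$ if it has two fluctuations $z,z'$ with

$$\xi\cdot z'\ne0,\qquad\text{where }\xi=(\beta\cdot z)\beta^v-(\beta^v\cdot z)\beta .$$

Indeed, combinations of $z$ and $z'$ then give arbitrary values to the two inner products. Take $z$ positive as above, so that $\xi\ne0$.

If $u$ has a third letter $y_2$, put $z'=\lambda(u,y_2)-\lambda(u,y_0)$. Let $j_0$ maximize $\beta^v(j)/\beta(j)$ over $\mathcal J^*$. Then $\xi_{j_0}>0$ for every positive $z$. We can make $z'$ nonzero at $j_0$ only, while keeping $z$ positive. This proves generic $1$-interference.

If $z'$ comes from a second experiment, its signs can be prescribed without changing $z$. Matching the signs of $\xi$ gives $\xi\cdot z'>0$. This proves generic $2$-interference.

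*3) The case $K=2$:* Suppose that $\{u\}$ does not disturb $v$. On the fluctuations of $\{u\}$, the nonzero functionals $z\mapsto\beta\cdot z$ and $z\mapsto\beta^v\cdot z$ must then be positive multiples of each other. Since $\beta,\beta^v$ form a basis of $\mathbb R^{\mathcal J^*}$, the restricted fluctuations are multiples of one vector $b$ with $\beta\cdot b>0$ and $\beta^v\cdot b>0$. The beliefs to which $u$ is a best response form the segment $[\beta,\beta^v]$. Hence $u$ is aligned. ∎
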